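# Analytic Continuation of Affine Scaling Trajectories: The Sharp Exponent for the Number of Cells Visited

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear program in general position with $n$ inequality constraints in $\mathbb R^d$. An affine scaling trajectory continues analytically through the optimal vertex into the opposite cell of the constraint arrangement, then through the optimal vertex of that cell, and so on. Bayer and Lagarias observed that an extended trajectory visits no cell twice, which bounds the number of cells by $O(n^d)$.

This paper determines how far that exponent can be lowered for one connected branch when $d\ge3$. An average branch contains only $n/d$ vertices. For $d=2$ the worst case is the $k$-set problem, and is therefore $O(n^{4/3})$. We prove that for every fixed $d\ge3$ the worst case is $n^{d-o(1)}$. Examples can be obtained from any linear program in general position with a bounded feasible polytope by adding redundant constraints. They are stable under small perturbations, and they apply to all affine scaling trajectories in the polytope and to the central projective scaling trajectory.

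## 1. Introduction

Bayer and Lagarias [BL] studied Karmarkar's algorithm and the affine scaling algorithm through the integral curves of their vector fields, the *P-trajectories* and *A-trajectories*. These curves are algebraic, so they extend beyond the feasible polytope. Section 2A of [BL] describes the extension. In any cell of the arrangement of constraint hyperplanes, the extended curve is again a trajectory, for the program obtained by reversing some inequalities. It enters each cell at most once.

We ask how many cells are reached by *following* a trajectory, that is, by real analytic continuation from the feasible polytope. This differs from counting the cells met by the whole algebraic curve, whose real points fall into many branches. For $d=3$ the question has a simple picture. Let $n$ lines in a plane move with constant velocities, and mark a bounded face. Whenever the marked face shrinks to a point, pass the mark to the triangle that emerges from that point. There are $\binom n3$ collapses in all, shared among $\binom{n-1}2$ bounded faces. We show that one mark can take part in $n^{3-o(1)}$ of them.

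The closest earlier work is that of De Loera, Sturmfels and Vinzant [DSV]. For generic data they computed the degree and arithmetic genus of the extended central trajectory and showed that it contains every vertex of the arrangement. In the plane they showed that it consists of nested ovals. Dedieu, Malajovich and Shub [DMS] bounded its total curvature on average over the bounded cells, and Allamigeon, Benchimol, Gaubert and Joswig [ABGJ] showed that a single cell can be exponentially worse than this average. We know of no published nontrivial bound for the number of vertices on a single branch when $d\ge3$.

In the plane a branch runs along a level of the arrangement. Levels have $O(n^{4/3})$ vertices for $d=2$ [D], $O(n^{5/2})$ for $d=3$ [SST], and $O(n^{d-\varepsilon_d})$ with $\varepsilon_d>0$ in general [ABFK], [ZV]. Our result shows that no such saving holds for branches once $d\ge3$.

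The device of repeatedly replacing hyperplanes by thin parallel bundles comes from the constructions of long monotone paths in line arrangements by Matoušek [M] and by Balogh, Regev, Smyth, Steiger and Szegedy [BRSSS]. A monotone path may ignore a line that crosses it. A trajectory is deflected by every hyperplane it meets, and most of our work goes into cancelling these deflections.

Section 2 states the results and outlines the proof. The results concern trajectories beyond the optimal vertex, and are not iteration bounds for an algorithm.

## 2. Summary of results

### A. Main results

Let $\ell_1,\dots,\ell_n$ be affine functions on $\mathbb R^d$, with $n>d\ge2$ and linear parts $a_1,\dots,a_n$. Let $\lambda$ be a linear form, and consider the program

$$\text{maximize } \lambda(z)\quad\text{subject to}\quad \ell_i(z)\ge0,\quad 1\le i\le n. \tag{2.1}$$

It is in *general position* if any $d$ of the forms $a_1,\dots,a_n,\lambda$ are linearly independent and no $d+1$ of the hyperplanes $\ell_i=0$ have a common point. A *cell* is a component of the complement of these hyperplanes.

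In general position, each vertex $v$ maximizes $\lambda$ on the closure of exactly one cell $P^-(v)$, and minimizes $\lambda$ on the closure of exactly one cell $P^+(v)$. These two cells are opposite at $v$. A *chain* is a sequence of vertices $v_1,\dots,v_N$ with

$$P^+(v_k)=P^-(v_{k+1}),\qquad 1\le k<N,$$

and a *branch* is a maximal chain. The branches partition the vertices. We show in Section 3 that every A-trajectory in a bounded cell continues analytically through the vertices of the corresponding branch.

Let $b_d(n)$ be the largest number of vertices on a branch, over all programs (2.1) in general position. Clearly $b_d(n)\le\binom nd$. We first record two elementary facts.

**Proposition 2.1.** *Suppose that (2.1) is in general position.*

(i) *There are $\binom{n-1}{d-1}$ branches, so the average branch has $n/d$ vertices.*

(ii) *If $d=2$ and $\lambda$ is the horizontal coordinate, the branches are the sets of vertices having exactly $k-1$ lines strictly below them, for $1\le k\le n-1$.*

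Bounding the sets in (ii) is the dual form of the $k$-set problem. The theorems of Tóth [T] and Dey [D] therefore give

$$n\,e^{\Omega(\sqrt{\log n})}\le b_2(n)\le O(n^{4/3}).$$

(A further power saving for halving lines is announced in [O].) Our main result settles the exponent in every higher dimension.

**Theorem 2.2.** *For $d\ge3$ and $\varepsilon>0$ there is an $n_1(d,\varepsilon)$ with the following property. Take a linear program in general position in $\mathbb R^d$, with $n_0$ constraints and a nonempty bounded feasible polytope $P$, and let $n\ge\max(n_1,2n_0)$. One can add $n-n_0$ redundant constraints, keeping general position, so that a chain of at least $n^{d-\varepsilon}$ vertices begins at the optimal vertex of $P$.*

*Every A-trajectory of the enlarged program in $P$, and its central P-trajectory, continues analytically through all these vertices. This remains true under sufficiently small perturbations of the data. In particular, for each fixed $d\ge3$,*

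$$b_d(n)=n^{d-o(1)}.$$

### B. Outline of the proof

Section 3 reduces the problem to drawing a polygonal path, called a *guide*, that satisfies a sign condition wherever it meets the arrangement. Section 4 gives two ways to enforce this condition. *Steering* spends $d-1$ new hyperplanes on each crossing. A *cable* spends only a few hyperplanes on arbitrarily many crossings, provided that their deflections nearly cancel.

In Section 5 we place tiny copies of a given arrangement at $m^d$ lattice points and join their guides. The copies share hyperplanes, which is the source of the gain. The joining path must cross large bundles of hyperplanes, and steering through them would be too costly. We therefore keep the path in mirrors of a reflection group, and cancel each bundle by a family of hyperplanes symmetric in these mirrors. At its other meetings with the path, this family cancels itself. Travelling in mirrors requires two independent directions on which $\lambda$ vanishes, which is why we need $d\ge3$. Section 6 iterates the construction.

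## 3. Trajectories, branches and guides

### A. Continuation through a vertex

Assume general position, and put

$$f(z)=-\sum_{i=1}^n\log|\ell_i(z)|.$$

This function is strictly convex on each cell. On a bounded cell the slack variables $x_i=|\ell_i(z)|$ give a strict standard form program, and the metric $\sum dx_i^2/x_i^2$ becomes the Hessian of $f$. By [BL, Theorem 5.1], the A-trajectories are the steepest ascent curves of $\lambda$ in this metric. They satisfy $\nabla^2f(z)\,\dot z=\lambda$, that is,

$$\nabla f(z(t))=p+t\lambda \tag{3.1}$$

for a constant $p$. This is the Legendre transform description of Bayer and Lagarias. For given $p$ and $t$, equation (3.1) has at most one solution in each cell, and exactly one in each bounded cell.

Dividing the slacks by their values at the minimizer of $f$ puts a bounded cell in canonical form. The P-trajectory through this center lies on the A-trajectory with $p=0$ [BL, (6.6)], and so has the same continuation.

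The following lemma is a simple case of known results on limiting behavior; compare [AM], [H].

**Lemma 3.1.** *For every vertex $v$ and every $p$ there is a regular analytic arc $z(\mu)$ with $z(0)=v$ that solves (3.1) with $t=-1/\mu$ for small $\mu\ne0$. It lies in $P^-(v)$ for $\mu<0$ and in $P^+(v)$ for $\mu>0$.*

*Proof.* Take as coordinates multiples $\zeta_1,\dots,\zeta_d$ of the $\ell_i$ that vanish at $v$, scaled so that $\lambda=\lambda(v)+\sum\zeta_i$. Then $f=-\sum\log|\zeta_i|+g$, with $g$ analytic near $v$. Equation (3.1) becomes

$$\zeta_i\,\bigl(1+\mu(\partial_ig-p_i)\bigr)=\mu,\qquad 1\le i\le d.$$

The implicit function theorem gives an analytic solution $\zeta_i=\mu+O(\mu^2)$. ■

By uniqueness in each cell, this arc joins the trajectories with constant $p$ in $P^-(v)$ and $P^+(v)$. Hence analytic continuation follows a branch, whatever the value of $p$.

*Proof of Proposition 2.1.* (i) A generic level set of $\lambda$ meets exactly one of the cells along each branch, and the section is bounded. Conversely, suppose that a cell has a nonempty bounded section. Its recession cone is pointed and meets $\{\lambda=0\}$ only at $0$. Thus $\lambda$ is bounded above or below on the cell, and the cell belongs to a branch. The level set carries a simple arrangement of $n$ hyperplanes in dimension $d-1$, which has $\binom{n-1}{d-1}$ bounded cells.

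(ii) In passing from $P^-(v)$ to $P^+(v)$, one line goes from below to above and one from above to below. The cells along a branch therefore all have the same number $k$ of lines below them, where $1\le k\le n-1$. Its vertices have $k-1$ lines below them. A generic vertical line meets only one cell with a given $k$, so distinct branches have distinct $k$. ■

### B. Guides

Let $\mathcal H$ be any finite set of hyperplanes. A *guide* for $\mathcal H$ is a polygonal path that meets $\bigcup\mathcal H$ only finitely often, in such a way that the following hold at each meeting point $v$.

1. Exactly $d$ hyperplanes contain $v$, their normals are independent, and the path crosses each of them.
2. If each normal is oriented toward the side being entered, then $\lambda$ is a combination of the $d$ normals with strictly positive coefficients.

We call these meetings the *crossings* of the guide. A guide *has direction $T$* if it begins and ends with a ray, both traversed in the direction $T$.

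**Lemma 3.2.** *Suppose that $\mathcal H$ has a guide with crossings $v_1,\dots,v_N$. After any sufficiently small perturbation of $\mathcal H$ and $\lambda$ into general position, the corresponding vertices form a chain.*

*Proof.* By condition 2, $v_k$ is the unique maximizer of $\lambda$ on the closure of the cell being left, and the unique minimizer on that of the cell being entered. The sign vectors of these cells are determined by the signs of the $d$ coefficients and by the position of $v_k$ relative to the hyperplanes not containing it. These data are unchanged by a small perturbation. ■

## 4. Two ways of crossing hyperplanes

From now on $d\ge3$. We write

$$x=z_1,\qquad y=z_2,\qquad \lambda=z_d,\qquad \tau=(1,0,\dots,0,1).$$

Normals are linear forms. For a form $\xi$, let $\xi_x,\xi_y$ be its first two coefficients and $\bar\xi$ the vector of its first $d-1$ coefficients.

### A. The lattice

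Put $\theta_i=2^{i/d}$ for $1\le i<d$, and define

$$\Lambda=\Bigl\{z:\ z_1,\dots,z_{d-1}\in\mathbb Z,\quad z_d-\sum_{i<d}\theta_iz_i\in\mathbb Z\Bigr\}.$$

The dual lattice $\Lambda^*$ consists of the forms with last coefficient $q\in\mathbb Z$ and $\bar\xi\in\mathbb Z^{d-1}-q\theta$. For nonzero $p\in\Lambda$, the number $\lambda(p)$ is a nonzero element of $\mathbb Z[2^{1/d}]$ whose conjugates are $O(\|p\|)$. Its norm is a nonzero integer, so

$$|\lambda(p)|\ge c_d\,\|p\|^{1-d} \tag{4.1}$$

for a constant $c_d>0$. Any $d-1$ forms in $\Lambda^*$ have a common nonzero zero in $\Lambda$, and hence

$$\lambda\text{ is not in the span of } d-1 \text{ forms of }\Lambda^*. \tag{4.2}$$

Since $\theta_1$ is irrational, we also have

$$\xi(\tau)\ne0\quad\text{for all }\xi\in\Lambda^*\text{ with }\xi_x\ne0. \tag{4.3}$$

### B. Steering

Fix $\psi_1,\dots,\psi_d\in\mathbb Z^{d-1}$ whose convex hull contains $[-1,1]^{d-1}$ in its interior, such that the first two entries of each $\psi_i$ have the same sign and absolute value at least $2$. For example, take $d-1$ independent positive integer vectors and minus their sum, and multiply them by a large integer. We regard the $\psi_i$ as forms in $z_1,\dots,z_{d-1}$.

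For a positive integer $q$, let $\omega\in\Lambda^*$ have last coefficient $q$ and all other coefficients in $[0,1)$. The *steering forms* are

$$\nu_i=\omega+\psi_i\in\Lambda^*,\qquad 1\le i\le d.$$

They are independent. Since $-\bar\omega$ is interior to the convex hull of the $\psi_i$, we have $\lambda=\sum s_i\nu_i$ with all $s_i>0$. For every vector $T$,

$$\omega(T),\ \nu_i(T)=q\lambda(T)+O(\|T\|), \tag{4.4}$$

with a constant depending only on $d$.

**Lemma 4.1.** *Let $\xi\in\Lambda^*$, and suppose that $\xi,\nu_1,\dots,\nu_d$ are all positive on some vector. Then $\xi$ and some $d-1$ of the $\nu_i$ form a basis in which $\lambda$ has strictly positive coefficients.*

*Proof.* Write $\xi=\sum r_i\nu_i$. Some $r_i$ is positive. Let $s$ be the least ratio $s_i/r_i$ with $r_i>0$. Then

$$\lambda=s\xi+\sum_i(s_i-sr_i)\nu_i .$$

All coefficients are nonnegative and one of them vanishes. By (4.2), the other $d$ coefficients are positive and their forms are independent. ■

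### C. Cables

**Lemma 4.2.** *Let $\lambda(T)>0$. Let $h_1,\dots,h_{d-1}$ be independent forms vanishing on $T$, and let $e_1,\dots,e_{d-1}$ be the dual basis of $\{\lambda=0\}$. Suppose that hyperplanes $H_1,\dots,H_N$ meet a line $o+tT$ at parameters $t_1<\dots<t_N$, and orient their normals so that $\xi_k(T)>0$. Assume that:*

(a) *for each $k$, the numbers $\xi_k(e_1),\dots,\xi_k(e_{d-1})$ have a common sign $\sigma_k=\pm1$;*

(b) *the sums $S_k=\sigma_1+\dots+\sigma_k$ satisfy $|S_k|\le B$, where $B$ is an integer.*

*Then, after adding $2B$ hyperplanes with normal $h_i$ for each $i$, the arrangement has a guide with direction $T$.*

We call $\sigma_k$ the *push* of $H_k$, and the added hyperplanes a *cable*.

*Proof.* For small $\kappa>0$ add the hyperplanes

$$h_i(z-o)=\kappa\bigl(j+\tfrac12\bigr),\qquad j\in\mathbb Z,\quad -B\le j<B.$$

We draw the guide in the strip of points

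$$o+tT+\kappa s\,(e_1+\dots+e_{d-1}),\qquad |s|\le B.$$

The cable meets the strip in the lines where $s$ is a half-integer. Each such line lies on exactly one added hyperplane for each $i$. The hyperplane $H_k$ cuts across the strip in a segment on which $t=t_k+O(\kappa)$.

Choose $\hat t_0<t_1<\hat t_1<\dots<t_N<\hat t_N$, and set $S_0=0$. Let $v_k$ be the point of $H_k$ in the strip with $s=-S_{k-1}-\sigma_k/2$. In the coordinates $(t,s)$, join $(\hat t_{k-1},-S_{k-1})$ to $v_k$, and $v_k$ to $(\hat t_k,-S_k)$. Attach rays parallel to $T$ at both ends.

For small $\kappa$ this path meets the arrangement only at the $v_k$. The oriented normals at $v_k$ are $\xi_k$ and the forms $-\sigma_kh_i$. Evaluation on $T$ and on the $e_i$ verifies that

$$\lambda=\frac{\lambda(T)}{\xi_k(T)}\Bigl(\xi_k+\sum_i|\xi_k(e_i)|\,(-\sigma_kh_i)\Bigr),$$

and all these coefficients are positive. ■

## 5. The amplification step

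For $0<\delta\le1$, call $\xi\in\Lambda^*$ *$\delta$-regular* if it is not a linear combination of $x$ and $y$, and

$$\xi_x\xi_y>0,\qquad \min(|\xi_x|,|\xi_y|)\ge\delta\|\bar\xi\|.$$

The steering forms are $\delta_0$-regular for a $\delta_0$ depending only on $d$.

A *type* is a pair $(\alpha,\beta)$ of coprime odd positive integers. A *signature* $\Sigma$ consists of a number $\delta$ and a finite set of types. A *module* of signature $\Sigma$ is a finite set of hyperplanes having a guide with direction $\tau$, and made up of:

- *single* hyperplanes, each with a specified $\delta$-regular normal;
- *paired* hyperplanes, which for each type of $\Sigma$ are the hyperplanes $\alpha x+\beta y=g$ and $\alpha x-\beta y=g$, with $g$ ranging over a finite set of *offsets* closed under negation.

By (4.3), no hyperplane of a module is parallel to $\tau$. Put $D=4d+5$.

**Proposition 5.1.** *There is a constant $C=C(d)\ge D$ with the following property. For every signature $\Sigma$ there are a signature $\Sigma'$ and constants $m_\Sigma,C_\Sigma$ such that the following holds for all integers $m\ge m_\Sigma$.*

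*Let $\mathcal H$ be a module of signature $\Sigma$ with $V$ crossings, $S$ single hyperplanes and $Q$ paired hyperplanes, whose single normals have norm at most $m^D$. Then there is a module of signature $\Sigma'$ with at least $m^dV$ crossings, consisting of:*

(a) *for each single hyperplane of $\mathcal H$, with normal $\xi$, at most $C_\Sigma m\|\xi\|$ single hyperplanes with the same normal;*

(b) *at most $m^C$ further single hyperplanes, with normals of norm at most $m^D$;*

(c) *at most $C_\Sigma mQ+m^CS$ paired hyperplanes.*

The essential feature is that $Q$ is multiplied only by $O(m)$, and that neither $Q$ nor $S$ occurs in (b).

The proof occupies the rest of this section. We take $m$ large in terms of $d$ and $\Sigma$. Implied constants may depend on both, but the exponent in $m^{O(1)}$ depends only on $d$. Constructions described for travel in the $x$-direction are also used with $x$ and $y$ exchanged.

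### A. The cable forms

Fix an odd integer $L>4/\delta$ exceeding all entries of the types of $\Sigma$. The types of $\Sigma'$ are those of $\Sigma$ together with $(L,1)$ and $(1,L)$. Consider the vectors

$$w^0=(1,-2L,0,\dots,0),\quad w^+=(L,-2,0,\dots,0),\quad w^-=(2,-L,0,\dots,0).$$

They have the following properties.

- **(W1)** For every type of $\Sigma'$, the forms $\alpha x+\beta y$ and $\alpha x-\beta y$ have opposite signs on $w^0$.
- **(W2)** Both forms $Lx\pm y$ are positive on $w^+$ and on $w^-$.
- **(W3)** A $\delta$-regular form with $\xi_x,\xi_y>0$ is positive on $w^+$ and negative on $w^-$.

Indeed, in (W3) we have $\pm\xi(w^\pm)\ge(L\delta-2)\|\bar\xi\|\ge2\|\bar\xi\|$. Since this bound is uniform, each of the three vectors $w$ has an open conical neighborhood $W$ in $\{\lambda=0\}$, depending only on $\Sigma$, on which its sign properties persist.

For each $w$, viewed in $\mathbb R^{d-1}$, we need independent integer forms $u_1,\dots,u_{d-1}$ with $(u_i)_x(u_i)_y>0$ whose dual basis lies in $W$. As $w_xw_y<0$, the space $w^\perp\subset\mathbb R^{d-1}$ has a basis of integer vectors $g_1,\dots,g_{d-2}$ whose first two entries are positive. Put

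$$g_{d-1}=-(g_1+\dots+g_{d-2}),\qquad u_i=kg_i+w.$$

As the integer $k$ grows, every vector of the dual basis tends to $w/((d-1)\|w\|^2)$. We fix a sufficiently large $k$.

Now set $R=m^{d+1}$, and define $\omega$ and the $\nu_i$ using $q=R^2$. Call a vector $U$ *$x$-steep* if

$$U_y=0,\qquad \min(|U_x|,\lambda(U))>\|U\|/R .$$

Given such a $U$ and a form $\xi$ with $\xi(U)\neq0$, there is a $T\in\Lambda$ with

$$T_y=0,\quad T_xU_x>0,\quad \xi(T)\xi(U)>0,\quad \lambda(T)\ge R/2,\quad \|T\|\le2R^2. \tag{5.1}$$

To see this, scale $U$ to length $R^2$. It is then a convex combination of points of $\Lambda\cap\{y=0\}$ at distance $O(1)$ from it. All these points satisfy the conditions not involving $\xi$, and at least one satisfies the remaining condition.

By (4.4), each $\nu_i$ is positive on all steep vectors and on all $T$ satisfying (5.1). Moreover $\omega(T)\ge R\|T\|/5$. The *cable forms* for $T$ and $w$ are

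$$h_i=\omega(T)\,u_i-u_i(T)\,\omega\in\Lambda^*,\qquad 1\le i<d. \tag{5.2}$$

They vanish on $T$, have norm $O(R^4)\le m^D$, and satisfy $\bar h_i/\omega(T)=u_i+O(1/R)$. Hence they are independent, their dual basis in $\{\lambda=0\}$ lies in $W$, and $(h_i)_x(h_i)_y>0$.

No $h_i$ is a combination of $x$ and $y$, since that would give $h_i(T)=(h_i)_xT_x\ne0$. Thus all cable forms are $\delta'$-regular for some $\delta'\le\min(\delta,\delta_0)$ depending only on $\Sigma$. This completes the definition of $\Sigma'$.

### B. The copies

Let $\Lambda_m$ consist of the $m^d$ points of $\Lambda$ with

$$x\in\{2,4,\dots,2m\},\qquad z_2,\dots,z_{d-1},\ z_d-\sum_{i<d}\theta_iz_i\in\{1,\dots,m\}.$$

These points have norm $O(m)$. By (4.1), their $\lambda$-values are separated by $\Omega(m^{1-d})$.

Let $\eta>0$ be a parameter, to be fixed in part F. Until then, every hyperplane we introduce has an equation $\xi=a+\eta b$, with $\xi,a,b$ independent of $\eta$. Its *wall* is the hyperplane $\xi=a$. For any point $Z$, the hyperplanes whose walls contain $Z$ form a set $Z+\eta\mathcal H_Z$. The *local arrangement* $\mathcal H_Z$ is independent of $\eta$.

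We begin with two families.

- Take $p+\eta H$ for each $p\in\Lambda_m$ and each single $H\in\mathcal H$. Their walls are the *single walls*.
- For each type of $\Sigma$, take the paired hyperplanes with offsets $k+\eta g$. Here $g$ is an offset of that type in $\mathcal H$, and $k$ is an integer with $|k|\le J:=6Lm$.

Then

$$\mathcal H_p=\mathcal H\qquad\text{for every }p\in\Lambda_m, \tag{5.3}$$

because $p'+\eta H=p+\eta H$ whenever the wall of $p'+\eta H$ contains $p$. All walls introduced later will avoid $\Lambda_m$.

A form $\xi\in\Lambda^*$ takes $O(m\|\xi\|)$ values on $\Lambda_m$, which gives (a). The number $F$ of distinct single normals of $\mathcal H$ is $O(m^{Dd})$, so there are $m^{O(1)}$ single walls.

### C. The route and its active gates

List $\Lambda_m$ as $p_1,p_2,\dots$ in order of increasing $\lambda$, and let $(x_i,y_i)$ be the first two coordinates of $p_i$. We construct a polygonal route $\Gamma$ through these points. Its projection to the $(x,y)$-plane visits, for each $i$ in turn, the corners

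$$(x_i-\tfrac12,0),\quad(x_i-\tfrac12,y_i),\quad(x_i+\tfrac12,y_i),\quad(x_i+\tfrac12,0).$$

It passes through $p_i$ between the second and third corners. It begins and ends with rays of direction $\tau$ in $\{y=0\}$.

Thus $\Gamma$ alternates between *$x$-runs* and *$y$-runs*. An $x$-run lies in a hyperplane $y=b$ with $b\in\mathbb Z$, and $x$ is strictly monotone on it. A $y$-run lies in a hyperplane $x=a$ with $a\in\mathbb Z+\frac12$, and $y$ is strictly monotone on it. We call this hyperplane the *mirror* of the run, and the monotone coordinate its *run coordinate*.

There are five segments between $p_i$ and $p_{i+1}$. Divide the change in $z_3,\dots,z_d$ equally among them. Each segment has length $O(m)$, changes its run coordinate by at least $\frac12$, and raises $\lambda$ by $\Omega(m^{1-d})$. It is therefore steep. On each bounded segment before the first lattice point or after the last, raise $\lambda$ by $1$ and keep $z_3,\dots,z_{d-1}$ fixed. All modifications below keep each run in its mirror and are small enough to preserve steepness.

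Replace each vertex $p_i$ by a short segment of direction $\tau$ centered at $p_i$, meeting single walls only at $p_i$. Move the corners in the coordinates $z_3,\dots,z_d$ so that they lie on no single wall. This is possible because a regular form is not a combination of $x$ and $y$.

Each single wall cuts a mirror in a hyperplane of that mirror, its *trace*. Insert a generic vertex in each ray and in each segment other than those centered at the $p_i$, keeping the directions of the rays. Then, away from $\Lambda_m$, each run crosses distinct traces transversally at distinct points. We call these points *active gates*. There are $m^{O(1)}$ of them.

Let $Z$ be an active gate on an $x$-run with direction $U$ at $Z$. Several single walls may contain $Z$, but they have the same trace. Normalize their normals by $\xi_x,\xi_y>0$. Their restrictions to $\{y=0\}$ are then positive multiples of one another. Hence one vector $T=T_Z$ satisfies (5.1) for all of them, and the numbers $\xi(T)$ have a common sign. By (W3) we can choose $w\in\{w^+,w^-\}$ so that

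$$\operatorname{sign}\bigl(\xi(T)\,\xi(w)\bigr)=-\operatorname{sign}T_x \tag{5.4}$$

for all these normals. Assign to $Z$ the cable forms (5.2) for $T$ and $w$. The hyperplanes $h_i=h_i(Z)$ are its *cable walls*.

The run coordinate is nonconstant on the trace, by regularity of $\xi$. Each $h_i$ is also nonconstant on it. Otherwise the restriction of $h_i$ to $\{y=0\}$, which is nonzero, would be proportional to that of $\xi$, contrary to $h_i(T)=0\ne\xi(T)$.

We may therefore move the active gates slightly and independently within their traces, bending $\Gamma$ only near them and keeping their cable forms, to arrange the following.

- **(G1)** The run coordinates $r_Z$ of the active gates, together with $1$, are linearly independent over $\mathbb Q$.
- **(G2)** No cable wall of a gate contains another gate or a point of $\Lambda_m$.

### D. The new paired hyperplanes and the passive gates

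Let $Z$ be an active gate and $T=T_Z$. The single hyperplanes of $\mathcal H_Z$ meet the line $\{tT\}$ at parameters $t_1\le\dots\le t_N$, where $N\le S$. Choose distinct numbers $t'_j$, for $1\le j\le\lfloor N/2\rfloor$, with $t'_j$ close to $t_{2j}$. Specifically, their distance should be less than a third of every nonzero gap between the $t_k$.

Put $\varphi=Lx+y$ if $Z$ is on an $x$-run, and $\varphi=x+Ly$ if it is on a $y$-run. Add the paired hyperplanes of type $(L,1)$ or $(1,L)$, respectively, with offsets

$$\pm\bigl(\varphi(Z)+k+\eta\,t'_j\,\varphi(T)\bigr),\qquad k\in\mathbb Z,\quad k=0\ \text{ or }\ |\varphi(Z)+k|\le J. \tag{5.5}$$

Doing this at every active gate adds $m^{O(1)}S$ hyperplanes with only $m^{O(1)}$ distinct walls. With the $(2J+1)Q$ paired hyperplanes of part B, this gives (c).

We need three facts about the paired hyperplanes.

**(P1)** *If $Z$ lies on a run, the paired hyperplanes whose walls contain $Z$ are symmetric in the mirror of that run.*

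Reflection in $y=b$ sends $\alpha x\pm\beta y=g$ to $\alpha x\mp\beta y=g\mp2\beta b$. Reflection in $x=a$ sends it to $\alpha x\mp\beta y=2\alpha a-g$. Thus the offset changes only by an integer and possibly a sign. On a bounded run $|x|,|y|\le3m$. The reflected wall still contains $Z$, so its offset has absolute value at most $J$, and the reflected hyperplane has been included. The two unbounded runs lie in $y=0$, in which the whole paired family is symmetric.

**(P2)** *No paired wall contains a corner, and no wall arising from (5.5) contains a point of $\Lambda_m$.*

The forms $\alpha x\pm\beta y$ take values in $\mathbb Z+\frac12$ at corners and in $\mathbb Z$ on $\Lambda_m$. The offsets of the walls are integers in part B and irrational in (5.5).

**(P3)** *At an active gate $Z$, the paired hyperplanes of $\mathcal H_Z$ are exactly the hyperplanes $\varphi=t'_j\varphi(T)$ and their mirror images.*

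A paired form has the value $\alpha r_Z$ or $\pm\beta r_Z$ at $Z$, up to a rational number. A wall created by a gate $Z'$ has offset $\pm Lr_{Z'}$, up to a rational number. By (G1), only walls created by $Z$ itself can contain $Z$. For each of the two normals, the sign and the integer $k$ in (5.5) are then determined. This proves (P3).

Call the points where $\Gamma$ meets a paired wall, other than active gates and points of $\Lambda_m$, *passive gates*. A paired wall meets a run at most once, so there are $m^{O(1)}$ of them. They are interior to runs and lie on no single wall.

At a passive gate $Z$ on an $x$-run, choose $T_Z$ by (5.1), with $\xi=x$ and $U$ the direction of an adjacent segment. Assign to $Z$ the cable forms for $T_Z$ and $w^0$. Now move the passive gates slightly in the coordinates $z_3,\dots,z_d$, bending $\Gamma$ only near them. This preserves their incidences with paired walls. Since no cable form is a combination of $x$ and $y$, a generic such move makes (G2) hold for all gates.

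Finally, replace the vertex of $\Gamma$ at each gate $Z$ by a very short segment of direction $T_Z$ centered at $Z$. By (5.1), it crosses each single or paired wall through $Z$ in the same sense as before. No new meetings with these walls arise.

The route now has $m^{O(1)}$ segments, and every $\nu_i$ increases strictly along it. It meets single and paired walls only at gates and points of $\Lambda_m$, which we call *nodes*.

### E. Guides at the nodes

At $p\in\Lambda_m$ put $T_p=\tau$. By (5.3), (P2) and (G2), the local arrangement is $\mathcal H$, which has a guide with direction $T_p$.

At a gate $Z$ we apply Lemma 4.2 to $\mathcal H_Z$, with the assigned cable forms. For the line we take a small generic translate of $\{tT_Z\}$, so that distinct hyperplanes meet it at distinct points. Hypothesis (a) holds because the dual basis lies in $W$. A hyperplane with normal $\xi$ has push $\operatorname{sign}(\xi(T_Z)\xi(w))$. It remains to bound the partial sums.

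*Passive gates.* By (P1), the hyperplanes come in mirror pairs. The two members of a pair meet the untranslated line at the same point, and have opposite pushes by (W1). At most one pair of each type passes through any point of that line. So we may take $B$ to be the number of types of $\Sigma'$.

*Active gates.* By (W2), (P3) and (5.4), all single hyperplanes have one push, say $\sigma$, and all paired hyperplanes have push $-\sigma$. Group the single hyperplanes according to the value of $t_k$, and put the two paired hyperplanes at $t'_j$ in the group of $t_{2j}$. The translated line meets these groups one after another. After a group ending with index $k$, the sum of the pushes is

$$\sigma\,(k-2\lfloor k/2\rfloor)\in\{0,\sigma\}.$$

The single hyperplanes in a group have distinct normals. A group therefore has at most $F$ single hyperplanes and at most $F+1$ paired ones. So we may take $B=F+1$.

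In both cases $B=m^{O(1)}$. Add the resulting cable to $\mathcal H_Z$, and add its image under $z\mapsto Z+\eta z$ to our arrangement. By (G2), this changes the local arrangement at no other node. The cables contain $m^{O(1)}$ hyperplanes in all. Every node $Z$ now has a local guide $\gamma_Z$ with direction $T_Z$.

### F. Joining the guides

Choose $\rho>0$ so that the balls of radius $3\rho$ about the nodes are disjoint, meet only walls through their centers, and meet $\Gamma$ in straight segments. Take $\eta$ sufficiently small.

Cut off each path $Z+\eta\gamma_Z$ at points of its end rays within $O(\eta)$ of $Z\pm\rho T_Z/\|T_Z\|$. Here the implied constant may depend on everything chosen so far. Only the hyperplanes $Z+\eta\mathcal H_Z$ meet this piece, so it is a guide for the whole arrangement.

Join consecutive pieces by the intervening arcs of $\Gamma$, moving their endpoints by $O(\eta)$. Attach the two unbounded ends in the same way. These connecting arcs stay at positive distance from the single and paired walls; for the rays this uses (4.3). Hence they meet only cable hyperplanes. Insert generic vertices, keeping the directions of the rays, so that they cross these hyperplanes transversally and one at a time. There are $m^{O(1)}$ such meetings.

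Each $\nu_i$ increases strictly along the connecting arcs. A local piece consists of a part of diameter $O(\eta)$ and two segments of direction $T_Z$ and length at least $\rho/2$. On it, the values of $\nu_i$ therefore lie between the value at its start and the larger value at its end. Consequently, if $v$ is an interior point of a connecting arc, the hyperplane $\nu_i=\nu_i(v)$ meets the entire path only at $v$.

Suppose that a connecting arc crosses a cable hyperplane at $v$. Apply Lemma 4.1 to its oriented normal, and add the $d-1$ hyperplanes $\nu_i=\nu_i(v)$ selected by the lemma. The conditions for a guide now hold at $v$, and no other point of the path is affected.

After doing this at every such $v$, we have a guide with direction $\tau$. It has $V$ crossings near each of the $m^d$ points of $\Lambda_m$. The cable and steering hyperplanes number $m^{O(1)}$, and their normals are $\delta'$-regular with norm at most $m^D$. Declaring them single gives (b). All sets of offsets are closed under negation, so the result is a module of signature $\Sigma'$. This proves Proposition 5.1. ■

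## 6. Proof of the main theorem

### A. Iteration

In Proposition 5.1(a), a single hyperplane costs an extra factor $\|\xi\|$ at every later step. We control this loss by using smaller grids at the earlier steps.

**Lemma 6.1.** *Let $d\ge3$ and $\varepsilon>0$. For all sufficiently large $n$ there is a module with at most $n/2$ hyperplanes and at least $n^{d-\varepsilon}$ crossings.*

*Proof.* Fix $K$ so large that $H_K=1+\frac12+\dots+\frac1K$ satisfies

$$\frac{d}{1+2C/H_K}>d-\varepsilon. \tag{6.1}$$

Let $X=k^{K!}$ for a large integer $k$, and put

$$m_r=X^{1/(K+1-r)},\qquad M_r=m_1m_2\cdots m_r,\qquad 1\le r\le K.$$

Then $M_K=X^{H_K}$. Implied constants in this proof are independent of $X$.

Start with the $d$ hyperplanes $\nu_i=0$, for a fixed $q$ large enough that all $\nu_i(\tau)>0$. The line $\mathbb R\tau$ is a guide with one crossing. This is a module with no paired hyperplanes.

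Apply Proposition 5.1 successively with $m=m_1,\dots,m_K$. The sequence of signatures does not depend on $X$, and the $m_r$ increase. Hence all hypotheses hold when $X$ is large. The final module has at least $M_K^d$ crossings.

Let $S_s$ and $Q_s$ be the numbers of single and paired hyperplanes after step $s$. The initial hyperplanes have $O(M_s)$ descendants at that stage. The single hyperplanes created at step $r\le s$ have at most

$$m_r^C\prod_{i=r+1}^{s}O\bigl(m_i\,m_r^{C}\bigr)=O\bigl(m_r^{C(K+1-r)}M_s\bigr)=O(X^CM_s)$$

descendants. Thus $S_s=O(X^CM_s)$. Since $m_s\le X$, part (c) of the proposition gives

$$Q_s\le O(m_s)\,Q_{s-1}+X^CS_{s-1},$$

and so $Q_s=O(X^{2C}M_s)$.

The final module therefore has at most $C'M_K^{1+2C/H_K}$ hyperplanes, with $C'$ independent of $X$. Choose the largest $k$ for which this bound is at most $n/2$. The ratio of the values of $M_K$ for consecutive $k$ tends to $1$, so (6.1) gives $M_K^d\ge n^{d-\varepsilon}$ for large $n$. ■

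### B. Attaching a module to a given program

*Proof of Theorem 2.2.* Choose coordinates in which $\lambda=z_d$. Let $v$ be the optimal vertex of $P$, and take a point $z_0$ in the cell $P^+(v)$ of the given arrangement. Then $\lambda<\lambda(z_0)$ on $P$.

Take a module from Lemma 6.1, and orient its normals so that $\xi(\tau)>0$. Cut off its guide to a bounded path that retains all crossings and starts on the negative side of every hyperplane.

Let $E$ be the linear map that fixes $\tau$ and multiplies $\{\lambda=0\}$ by a large factor $s$. It preserves $\lambda$, so the map $z\mapsto z_0+\eta Ez$, with $\eta>0$, carries guides to guides. As $s\to\infty$, each transformed normal $\xi\circ E^{-1}$ tends to $\xi(\tau)\lambda$. Choose first $s$ large and then $\eta$ small. The compact set $P$ then lies strictly on the negative side of every transformed hyperplane, and the transformed guide lies inside $P^+(v)$.

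These hyperplanes define redundant constraints for $P$. Go from an interior point of $P$ straight to $v$, then straight to the start of the transformed guide, and then follow that guide. By convexity, the first two segments meet the combined arrangement only at $v$. We obtain a guide whose first crossing is $v$ and which has at least $n^{d-\varepsilon}$ crossings.

Add redundant constraints whose hyperplanes miss both $P$ and this bounded path, until there are $n$ constraints in all. Perturb the new ones into general position. Lemma 3.2 gives the required chain and its stability under perturbation. Lemma 3.1 and the discussion preceding it give the assertions about trajectories. Together with $b_d(n)\le\binom nd$, this proves $b_d(n)=n^{d-o(1)}$. ■

The theorem determines the exponent for each fixed $d\ge3$. The proof supplies no useful rate for the $o(1)$ term and no bound on the bit length of the examples. We do not know whether one branch can contain a fixed positive fraction of the $\binom nd$ vertices as $n\to\infty$.
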